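\documentclass[letterpaper,12pt]{amsart}
\usepackage{amsthm,amssymb}

\title[Dirichlet Process Phylogenetic Mixtures]{Consistency and Inconsistency of Dirichlet Process Phylogenetic Mixture Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\calm}{\mathcal{M}}
\newcommand{\calc}{\mathcal{C}}
\newcommand{\calb}{\mathcal{B}}
\newcommand{\cald}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ee}{\mathbb{E}}
\newcommand{\DP}{\operatorname{DP}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diag}{\operatorname{diag}}

\begin{document}

\begin{abstract}
Bayesian phylogenetic analyses often place a Dirichlet process prior on the classes of a mixture model. There are then infinitely many classes, and the tree need not be identifiable. We study whether the posterior nevertheless finds the tree when the data come from a generic finite mixture on one binary tree, and the priors have bounded densities on compact parameter sets. For the $\kappa$-state general Markov model on $n$ leaves, with $r<\kappa^{\lceil n/4\rceil-1}$ true classes of $d$ parameters each, the posterior on trees is consistent if and only if the concentration parameter is at most $\kappa^n-rd$. In the same model it is almost surely inconsistent if the true mixture is drawn from the prior itself. We also prove consistency at generic finite mixtures for the Dirichlet process model of rates across sites and for CAT-GTR$+\Gamma$, under explicit bounds on $n$, $r$ and the concentration parameter.
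\end{abstract}

\maketitle

\section{Introduction}

The first thing one asks of a method of statistical inference is that it be \emph{consistent}: given more and more data, it should settle on the parameters that generated them. In phylogenetics the parameter that matters most is the tree. A Bayesian analysis is consistent for the tree if the posterior probability of the true topology tends to $1$, in probability, as the number of sites grows. The usual route to such a result passes through identifiability \cite{Chang,Steel}.

For mixture models, in which sites fall into classes that evolve by different processes, much has been learned along this route. Rhodes and Sullivant \cite{RS} proved that a mixture of $r$ general Markov classes on one binary tree, with $\kappa$ states and $n$ leaves, is generically identifiable if $r<\kappa^{\lceil n/4\rceil-1}$. Kagy and Sullivant \cite{KS} extended their theorem to several equivariant models. Yourdkhani, Allman and Rhodes \cite{YAR} proved generic identifiability of a profile mixture model for proteins, with at least $9$ taxa and fewer than $74$ classes. Maximum likelihood estimation with surplus profiles is studied in \cite{BSR}.

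These identifiability theorems bound the number of classes. The analysis of Huelsenbeck and Suchard \cite{HS}, which motivated \cite{RS}, does not, and neither does the widely used CAT model of Lartillot and Philippe \cite{LP}. Both use a Dirichlet process prior, under which there are infinitely many classes. Identifiability can then fail completely. In the general Markov model, every distribution of site patterns is a mixture on every tree. Even an unrestricted distribution of rates can hide the tree \cite{SSH}, although recovery becomes possible under regularity assumptions as the number of leaves grows \cite{MR}. To our knowledge, it has remained unknown whether these Bayesian analyses are consistent on a fixed set of taxa.

\smallskip

We show that they can be consistent without being identifiable. Let $\alpha$ be the concentration parameter of the Dirichlet process, and let
$$d=\kappa+(2n-3)\kappa(\kappa-1)$$
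be the number of parameters of one general Markov class, counting its weight. The models and priors are specified in Section \ref{sec:prelim}. In particular, all substitution parameters and edge lengths have bounded prior densities on compact sets.

\begin{thm}\label{thm:introGM}
Suppose sites are drawn from an $r$-class general Markov mixture on a binary tree $T_0$, with $r<\kappa^{\lceil n/4\rceil-1}$, and are analyzed using a Dirichlet process prior with fixed $\alpha$. For almost every value of the true numerical parameters, the following hold.
\begin{enumerate}
\item If $\alpha\le \kappa^n-rd$, the posterior probability of $T_0$ tends to $1$ in probability. If the inequality is strict, it does so almost surely.
\item If $\alpha>\kappa^n-rd$, the posterior on trees converges in probability to a distribution that gives positive probability to every binary tree.
\end{enumerate}
\end{thm}

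The Dirichlet process gives probability zero to finite mixtures. If the true general Markov mixture is instead drawn from the prior, the posterior is almost surely inconsistent, whatever the value of $\alpha$ (Proposition \ref{prop:prior}). So the method succeeds on mixtures that its prior never generates, and fails on almost all of those that it does.

The positive result extends to the two models mentioned above, and to a prior on $\alpha$ with finite moments of all orders. Write $\alpha_0$ for the infimum of the support of that prior. Thus $\alpha_0=\alpha$ if $\alpha$ is fixed, and $\alpha_0=0$ for an exponential or Gamma prior.

\begin{thm}\label{thm:introCAT}
Suppose sites are drawn from an $r$-class mixture on a binary tree $T_0$ and are analyzed using the corresponding Dirichlet process model, with priors as in Section \ref{sec:prelim}. In each of the following cases, for almost every value of the true numerical parameters, the posterior probability of $T_0$ tends to $1$ almost surely.
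\begin{enumerate}
\item The GTR model for DNA with rates across sites, if $n\ge4$, $r\le n-2$ and $\alpha_0+2n+2r+3<3\binom n2$.
\item The CAT-GTR$+\Gamma$ model for proteins, if $n\ge 9$,
$$20r\le\binom{\lfloor (n-1)/2\rfloor+19}{19}\qquad\text{and}\qquad \alpha_0+2n+20r\le 4\cdot10^5.$$
\end{enumerate}
\end{thm}

For example, with $9$ taxa and a Gamma prior on $\alpha$, the second case allows $442$ true profiles. The analyst is not assumed to know $r$.

Dirichlet process posteriors have been studied outside phylogenetics. There are results on the mixing measure \cite{Nguyen,Ascolani}, and, for data from a finite mixture, on the number of clusters \cite{MH,ALRZ} and on Bayes factors \cite{HRR}. Closest to our work are \cite{Ascolani,HRR}, and the threshold that Rousseau and Mengersen \cite{RM} found for the emptying of surplus classes in a finite mixture. Those results concern families in which the mixing measure is identifiable, and that is the assumption we lack.

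\smallskip

Since a wrong tree may fit the true distribution exactly, the comparison between trees is decided by the prior mass that each places near it. Our proof bounds this mass by sorting mixtures according to how many classes have appreciable weight. If there are many, perturbing their weights spreads the distribution in many directions, so little mass lands near any one point. If there are few, the mixture is close to a finite one, and on a wrong tree it can imitate the truth only by a coincidence among its parameters. Averaging over the true parameters turns these two observations into estimates, and no description of the imitating mixtures is needed. The tools are collected in Section \ref{sec:tools}. Section \ref{sec:main} proves a general consistency theorem, Theorem \ref{thm:general}, and then Theorem \ref{thm:introGM}. Section \ref{sec:lengths} deduces Theorem \ref{thm:introCAT}.

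That the true mixture is finite is a real assumption, as Proposition \ref{prop:prior} shows. Compactness is a more technical one. It means that priors such as an exponential distribution on edge lengths must be truncated, though the cutoff is arbitrary.

\section{Preliminaries}\label{sec:prelim}

\subsection{Mixture models}
Fix $n\ge4$ and $\kappa\ge2$. Trees are unrooted and binary, with leaves labeled by $[n]$. Let $\Delta$ be the simplex of distributions on site patterns, which has dimension $D=\kappa^n-1$, and let $B(p,\epsilon)$ denote a closed Euclidean ball. Interiors, volumes and derivatives on a polytope are taken within its affine span. The letters $C$ and $c$ denote positive constants whose values may change.

A \emph{model} assigns to each tree $T$ a polytope $\Xi_T$ of parameters shared by all classes (possibly a point), a positive-dimensional polytope $\Theta_T$ of parameters for one class, and a map
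$$\psi_T:\Xi_T\times\Theta_T\to\Delta.$$
Polytopes are compact and convex. We require that $\psi_T$ extend analytically to a neighborhood of its domain and have positive entries at interior points. Three models will concern us.

\smallskip
\noindent\emph{The general Markov model $GM(\kappa)$.} Here $\Xi_T$ is a point. The tree is rooted at an internal vertex, and $\Theta_T$ consists of all choices of a root distribution and of a Markov matrix on each edge. Thus $\dim\Theta_T=d-1$. Every vertex of $\Delta$ lies in the image of $\psi_T$, since each pendant matrix may send all states to a single one.

\smallskip
\noindent\emph{Rates across sites} \cite{HS}. Here $\kappa=4$. The shared parameters are edge lengths $t_e\ge0$ with sum $1$, a stationary distribution $\pi$, and exchangeabilities $R_{xy}=R_{yx}$, $x\ne y$, with average $1$. Both $\pi$ and $R$ range over full-dimensional polytopes of positive values. The rate matrix $Q$ has off-diagonal entries proportional to $R_{xy}\pi_y$, scaled so that $\sum_x\pi_xQ_{xx}=-1$. A class is a rate $\rho\in[0,\rho_{\max}]$, with root distribution $\pi$ and edge matrices $\exp(\rho t_eQ)$.

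\smallskip
\noindent\emph{CAT-GTR$+\Gamma$} \cite{LP,Yang}. Here $\kappa=20$. The shared parameters are lengths $t_e\in[0,t_{\max}]$, exchangeabilities $R$ as above, and a shape $\xi$ in a nondegenerate compact interval of positive numbers. Let $\rho_1<\dots<\rho_4$ be the conditional means on the four quartile intervals of the Gamma distribution with shape $\xi$ and mean $1$. They are positive, have average $1$, and form a nonconstant analytic function of $\xi$. A class is a profile $\pi$, which may be any distribution on the $20$ states. Its rate matrix has off-diagonal entries $Q_{xy}=R_{xy}\pi_y$, with no further scaling. Then $\psi_T$ is the average over $l$ of the distributions with root distribution $\pi$ and edge matrices $\exp(\rho_lt_eQ)$.

\smallskip

The $k$-class mixture on $T$ has parameter space $S_{T,k}=\Xi_T\times\Delta^{k-1}\times\Theta_T^k$, where $\Delta^{k-1}$ is the simplex of weights, and parametrization
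$$\Psi_{T,k}(\eta,v,\theta)=\sum_{i=1}^kv_i\,\psi_T(\eta,\theta_i).$$
We write $\calm_{T,k}$ for its image, and $\dim\calm_{T,k}$ for the maximal rank of its differential. By analyticity, this rank is attained on an open set of full measure.

\subsection{Dirichlet process priors}
A random measure with distribution $\DP(\alpha,H)$ has the stick-breaking form
$$G=\sum_{i\ge1}w_i\delta_{\theta_i},\qquad w_i=U_i\prod_{l<i}(1-U_l),$$
where the $\theta_i\sim H$ and $U_i\sim\mathrm{Beta}(1,\alpha)$ are all independent \cite[Chapter 4]{GV}. Write $w_{(k)}=w_{(k)}(G)$ for its $k$th largest weight, and
$$\tau_r(G)=1-w_{(1)}-\dots-w_{(r)}$$
for the mass outside its $r$ heaviest classes.

The prior $\Pi$ first chooses a tree $T$, each with positive probability, and then $\eta\in\Xi_T$. It independently chooses $\alpha>0$ from a distribution with finite moments of all orders, possibly a point mass. Finally it chooses $G\sim\DP(\alpha,H_T)$, and sets
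$$P=\int\psi_T(\eta,\theta)\,G(d\theta)\in\Delta.$$
We assume that the law of $\eta$ and the base measure $H_T$ have bounded densities, continuous and positive on the interiors of $\Xi_T$ and $\Theta_T$. The posterior $\Pi_N$ treats the observed patterns at $N$ sites as independent draws from $P$.

Except in Proposition \ref{prop:prior}, the patterns are in fact independent draws from $P_0=\Psi_{T_0,r}(x_0)$. ``Almost every $x_0$'' refers to Lebesgue measure on $S_{T_0,r}$, and ``almost surely'' refers to the data.

\subsection{Separation and span}
The general theorem has two hypotheses. The first is a weak form of generic tree identifiability, and involves only mixtures with the true number of classes.

\begin{defn}
The $r$-class model is \emph{separated, of dimension $m$}, if $\dim\calm_{T,r}=m$ for all $T$, and for $T\ne T'$ no $m$-dimensional analytic submanifold of $\Delta$ is the image both of a nonempty open subset of $S_{T,r}$ and of one of $S_{T',r}$.
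\end{defn}

The second measures the room available to an infinite mixture. Let $\calc_{T,\eta}$ be the convex hull of $\psi_T(\eta,\Theta_T)$, that is, the set of all mixtures with shared parameters $\eta$.

\begin{defn}
The $r$-class model \emph{has span $D_0$} if, for every $T_0$ and almost every $x_0\in S_{T_0,r}$, each $\calc_{T,\eta}$ that contains $\Psi_{T_0,r}(x_0)$ has dimension at least $D_0$.
\end{defn}

For $GM(\kappa)$ every such hull is $\Delta$, so the model has span $D$. Its separation comes from the following theorem.

\begin{thm}[{\cite[Theorem 1.1]{RS}}]\label{thm:RS}
Let $r<\kappa^{\lceil n/4\rceil-1}$. Among $r$-class $GM(\kappa)$ mixtures whose classes share a binary tree, a distribution with generic parameters determines the tree. It also determines the numerical parameters, up to permuting the classes and the hidden states.
\end{thm}

In this range the generic fibers of $\Psi_{T,r}$ are finite, so the model is separated, of dimension $m=rd-1$.

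\section{Weights, Volumes and Likelihoods}\label{sec:tools}

We use three standard tools: a formula for the weights of a Dirichlet process, a bound on the set where an analytic function is small, and the relation between prior volume and marginal likelihood.

\subsection{Weights of a Dirichlet process}
A change of variables shows that the first $k$ stick-breaking weights have joint density
\begin{equation}\label{eq:stick}
\frac{\alpha^ky^{\alpha-1}}{\prod_{i=1}^{k-1}(1-w_1-\dots-w_i)},\qquad y=1-w_1-\dots-w_k.
\end{equation}
Moreover,
\begin{equation}\label{eq:G}
G=\sum_{i=1}^kw_i\delta_{\theta_i}+yG',
\end{equation}
with $G'\sim\DP(\alpha,H)$ independent of the first $k$ classes. The symmetric version of these facts goes back to Watterson \cite{Watterson}.

\begin{lemma}\label{lem:palm}
For measurable $F\ge0$,
$$\ee\sum F\big((w_{i_l})_{l\le k},(\theta_{i_l})_{l\le k},G\big)=\int\frac{\alpha^ky^{\alpha-1}}{w_1\cdots w_k}\,\ee F(w,\theta,G)\,dw\,H^k(d\theta).$$
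The sum is over distinct indices $i_1,\dots,i_k$. The integral is over positive $w$ with $y>0$, and in it $G$ is given by \eqref{eq:G}.
\end{lemma}

\begin{proof}
The law of the stick-breaking sequence is unchanged by size-biased reordering \cite{Pitman}. Such a reordering begins with $k$ specified classes, of weights $w_1,\dots,w_k$, with probability $w_1\cdots w_k/\prod_{i<k}(1-w_1-\dots-w_i)$. Divide \eqref{eq:stick} by this probability.
\end{proof}

\begin{lemma}\label{lem:max}
For each $\beta\ge0$ there is a $C_\beta$ such that, for all $\alpha,s>0$,
$$\Pr(w_{(1)}\le s)\le C_\beta(\alpha+1)^\beta s^\beta.$$
\end{lemma}

\begin{proof}
Take an integer $M>\beta$. If $s\le1/(2M)$, then $w_{(1)}\le s$ forces $U_1,\dots,U_M\le2s$, and each of these events has probability at most $2(\alpha+1)s$. Hence for all $s$ the probability is at most $\min(1,z^M)\le z^\beta$, where $z=2M(\alpha+1)s$.
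\end{proof}

\subsection{Sublevel sets}

\begin{lemma}\label{lem:sublevel}
Let $f(\eta,x)$ be analytic near a product $X_1\times X_2$ of compact sets. Suppose that for no $\eta\in X_1$ does $f(\eta,\cdot)$ vanish identically near a point of $X_2$. Then there are $C,b>0$ with
$$\vol\{x\in X_2:|f(\eta,x)|\le s\}\le Cs^b\qquad\text{for all }\eta\in X_1,\ s>0.$$
\end{lemma}

\begin{proof}
At each point, some derivative of $f$ of order $k\ge0$ along a fixed direction in $x$ is nonzero. It is bounded away from zero on a product of small balls. If $k=0$, the sublevel set misses this product for small $s$. Otherwise use Fubini's theorem and the one-variable estimate that $|g^{(k)}|\ge1$ on an interval implies $\vol\{|g|\le s\}\le C_ks^{1/k}$ there \cite[Section 2]{CCW}. Finitely many such products cover $X_1\times X_2$.
\end{proof}

\subsection{Marginal likelihoods}
Suppose $P_0$ has positive entries. Let $\hat P_N$ be the vector of observed pattern frequencies, and put $Y_N=1+\sqrt N\,|\hat P_N-P_0|$. Then $Y_N$ is bounded in probability, and $Y_N^2=O(\log\log N)$ almost surely. For a finite measure $\nu$ on $\Delta$, set
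$$Z_N(\nu)=\int\exp\big(-N\,\mathrm{KL}(\hat P_N\,\|\,P)\big)\,\nu(dP).$$
If $\mu$ is the prior law of $P$, and $\mu_E(\cdot)=\Pi(E,\ P\in\cdot)$ for an event $E$, then
$$\Pi_N(E)=Z_N(\mu_E)/Z_N(\mu).$$
The next lemma is an elementary case of a principle familiar from singular learning theory \cite{Watanabe}.

\begin{lemma}\label{lem:like}
Almost surely, the following hold as $N\to\infty$.
\begin{enumerate}
\item If $a\ge0$ and $\nu(B(P_0,\epsilon))\le A\epsilon^a$ for all small $\epsilon$, then
$$N^{a/2}Z_N(\nu)\le C_aA\,Y_N^a+o(1).$$
\item $Z_N(\nu)\ge e^{-CY_N^2}\,\nu(B(P_0,N^{-1/2}))$ for large $N$.
\item If $\nu$ has a bounded density $f$ that is continuous at $P_0$, then $N^{D/2}Z_N(\nu)\to c_0f(P_0)$, where $c_0>0$ depends only on $P_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Pinsker's inequality gives $\mathrm{KL}(\hat P_N\|P)\ge|\hat P_N-P|^2/2$. So the complement of a fixed ball about $P_0$ contributes an exponentially small amount, and in (1) we may assume the bound for all $\epsilon$. Then
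$$Z_N(\nu)\le\int_0^\infty A\,(s+Y_N/\sqrt N)^a\,Ns\,e^{-Ns^2/2}\,ds,$$
which gives (1). Near $P_0$ the divergence is at most $C|\hat P_N-P|^2$, which gives (2). Statement (3) is Laplace's approximation.
\end{proof}

\section{Consistency at Finite Mixtures}\label{sec:main}

In this section we prove the general consistency theorem, and then show that its bound on $\alpha$ is sharp for $GM(\kappa)$. Until the end of the proof of Theorem \ref{thm:general}, assume that the $r$-class model is separated, of dimension $m$, and has span $D_0>m$. Fix the true tree $T_0$. The events we wish to rule out are
$$E_\zeta=\{T\ne T_0\}\cup\{\tau_r(G)\ge\zeta\},\qquad\zeta>0.$$
We also use this notation for $\zeta\le0$, when $E_\zeta$ is the whole space.

We begin with five lemmas.

\begin{lemma}\label{lem:dim}
For every $T$, $\dim\calm_{T,k}<m$ if $k<r$, and $\dim\calm_{T,k}>m$ if $k>r$.
\end{lemma}

\begin{proof}
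The dimension is nondecreasing in $k$, so it suffices to show that it increases strictly whenever it is at most $m$. The set of $\eta$ with $\dim\calc_{T,\eta}\ge D_0$ is open, and the span hypothesis, applied with $T$ as the true tree, shows it is nonempty. Choose a point $x\in S_{T,k}$ of maximal rank with $\eta$ in this set. If the rank is at most $m<D_0$, some vector $\psi_T(\eta,\theta')-\Psi_{T,k}(x)$ lies outside the image of the differential. Adding $\theta'$ as a class of weight $0$ gives a point of $S_{T,k+1}$ with larger rank.
\end{proof}

We now localize. Let $\cald$ be the union of all hulls $\calc_{T,\eta}$ of dimension less than $D_0$ and all $\calm_{T,k}$ with $k<r$. This set is compact. By Lemma \ref{lem:dim} and Sard's theorem \cite[3.4.3]{Federer}, these $\calm_{T,k}$ have $m$-dimensional Hausdorff measure zero. Together with the span hypothesis, this shows that almost every $x_0$ lies in the open set of interior points at which $\Psi_{T_0,r}$ has rank $m$ and takes a value outside $\cald$.

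By the constant rank theorem, this open set is covered by the interiors of countably many closed balls $\calb$ lying in it, each having an open neighborhood that maps onto an $m$-dimensional analytic submanifold $\widetilde V$. It is enough to treat $x_0$ in the interior of one such ball. Put $V=\Psi_{T_0,r}(\calb)\subset\widetilde V$. Constant rank also gives, for $\epsilon\le1$ and uniformly in $p\in\Delta$,
\begin{align}
\vol\{x\in\calb:|\Psi_{T_0,r}(x)-p|\le2\epsilon\}&\le C\epsilon^m,\label{eq:volup}\\
\vol\{x\in\calb:|\Psi_{T_0,r}(x)-P_0|\le\epsilon\}&\ge c\,\epsilon^m.\label{eq:vollow}
\end{align}
Choose $0<\epsilon_0<\dist(V,\cald)$, and let $\Xi'_T$ be the compact set of $\eta$ for which $\calc_{T,\eta}$ comes within distance $\epsilon_0$ of $V$. Only these $\eta$ can produce a $P$ within $\epsilon_0$ of $V$, and they all have $\dim\calc_{T,\eta}\ge D_0$.

\begin{lemma}\label{lem:avoid}
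If $T\ne T_0$ or $k>r$, there are $C,b>0$ such that
$$\vol\{x\in S_{T,k}:\dist(\Psi_{T,k}(x),V)\le s\}\le Cs^b\qquad\text{for all }s>0.$$
\end{lemma}

\begin{proof}
If $k<r$, the set is empty for small $s$, since $V$ misses $\cald$. If $k\ge r$, no nonempty open subset of $S_{T,k}$ maps into $\widetilde V$. For $k>r$ this follows from Lemma \ref{lem:dim}. For $k=r$, a neighborhood of a point of rank $m$ would map onto an open subset of $\widetilde V$, contrary to separation.

Let $\Psi_{T,k}(x)\in V$. Near this point, $\widetilde V$ is the zero set of an analytic function $F$, and $|F|\le C\dist(\cdot,V)$. We have just seen that $F\circ\Psi_{T,k}$ is not identically zero, so Lemma \ref{lem:sublevel} gives the bound on a small ball about $x$. Finitely many such balls cover $\Psi_{T,k}^{-1}(V)$, and outside them the distance to $V$ is bounded below.
\end{proof}

Next we measure how far a change of weights can move a mixture. For $\theta\in\Theta_T^K$, let $\sigma=\sigma(T,\eta,\theta)$ be the $D_0$th largest singular value of the linear map
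$$A_\theta:\Big\{h\in\mathbb R^K:\sum_i h_i=0\Big\}\to\mathbb R^{\kappa^n},\qquad A_\theta h=\sum_ih_i\,\psi_T(\eta,\theta_i).$$

\begin{lemma}\label{lem:width}
There is a $K\ge D_0+2$ such that $\int\sigma^{-2D_0}\,dH_T^K\le C$ for all $T$ and all $\eta\in\Xi'_T$.
\end{lemma}

\begin{proof}
For a block $\theta_0,\dots,\theta_{D_0}$ of classes, let $f$ be the Gram determinant of the $D_0$ vectors $\psi_T(\eta,\theta_i)-\psi_T(\eta,\theta_0)$. This function is analytic, and for $\eta\in\Xi'_T$ it is not identically zero. Singular values do not increase on restriction to a subspace, so $f\le C\sigma^2$ for each block among the $K$ classes. Applying Lemma \ref{lem:sublevel} to $M$ disjoint blocks gives $H_T^K(\sigma\le s)\le(Cs^{2b})^M$, uniformly in $\eta$. Take $M\ge2$ with $bM>D_0$, and $K=M(D_0+1)$.
\end{proof}

Fix this $K$. From now on $u$ ranges over the dyadic numbers $1,\frac12,\frac14,\dots$, and $\ell=\log(8/u)$. For $1\le k\le K$, define a measure $\Lambda_{u,k}$ on tuples $(T,\eta,\alpha,\theta,G',w)$ as follows. Choose $(T,\eta,\alpha)$ from the prior, and then $\theta\sim H_T^k$ and $G'\sim\DP(\alpha,H_T)$ independently. Give $w$ the measure
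$$\frac{\alpha^ky^{\alpha-1}}{w_1\cdots w_k}\ \one\big\{\eta\in\Xi'_T,\ \ \min_iw_i>u/4,\ \ 0<y\,w_{(1)}(G')\le u\big\}\,dw.$$
A tuple determines $G$ through \eqref{eq:G}, and hence determines $P$. By Lemma \ref{lem:palm}, $\Lambda_{u,k}$ dominates the prior on those mixtures with $\eta\in\Xi'_T$ in which some $k$ classes have weight above $u/4$ and all others have weight at most $u$. The next lemma shows that such a mixture pays an extra power of $u$ to approach $V$ while lying in $E_\zeta$.

\begin{lemma}[Rare Mimicry Lemma]\label{lem:mimic}
There is a $\delta>0$ with the following property. If $\zeta>0$, and if $\beta=0$ or $0<\beta<\alpha_0$, then for all $u$ and $1\le k\le K$ the total mass of $\Lambda_{u,k}$ is at most $Cu^\beta\ell^K$, and
$$\Lambda_{u,k}\big(E_\zeta,\ \dist(P,V)\le2u\big)\le Cu^{\beta+2\delta}.$$
Here $C$ may depend on $\beta$ and $\zeta$, but $\delta$ does not.
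\end{lemma}

\begin{proof}
Each $\Lambda_{u,k}$ is finite, so we may assume $u$ is small. Write $w=(1-y)v$ with $v\in\Delta^{k-1}$. Then
$$\frac{dw}{w_1\cdots w_k}=\frac{dy}{1-y}\,\frac{dv}{v_1\cdots v_k},$$
and both $1-y$ and all the $v_i$ exceed $u/4$. Since some $v_i$ is at least $1/k$, the integral over $v$ is at most $C\ell^K$.

If $y>\sqrt u$, then $w_{(1)}(G')\le\sqrt u$. By Lemma \ref{lem:max} and the finiteness of the moments of $\alpha$, this region has mass $O(u^M)$ for every $M$, and we discard it. On the remaining region, the integral over $G'$, $y$ and $\alpha$ is at most
$$C\,\ee\Big[\alpha^k(\alpha+1)^\beta\int_0^1y^{\alpha-1}(u/y)^\beta\,dy\Big]\le Cu^\beta,$$
again by Lemma \ref{lem:max}, since $\alpha/(\alpha-\beta)$ is bounded. This proves the bound on the total mass.

For the second bound we must gain a factor $u^{2\delta}$ in the integral over $(\eta,v,\theta)$. Let $b\le1$ be an exponent that works in Lemma \ref{lem:avoid} for all trees and all numbers of classes up to $K$ to which that lemma applies. Put
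$$q=\frac b{2K},\qquad a_i=u^{q^i/2}\quad(0\le i\le K+1).$$
One of the $K+1$ intervals $(a_i,a_{i+1}]$ contains none of $v_1,\dots,v_k$. There are finitely many cases, so we may fix $i$ and suppose that $v_1,\dots,v_j>a_{i+1}$ and $v_{j+1},\dots,v_k\le a_i$.

For small $u$ we have $j\ge1$. If $T=T_0$ and $E_\zeta$ occurs, then $j>r$, since otherwise $\tau_r(G)\le y+Ka_i<\zeta$. So Lemma \ref{lem:avoid} applies to $(T,j)$. Let $x\in S_{T,j}$ be obtained by keeping the first $j$ classes and normalizing their weights. The omitted mass is at most $(K+1)a_i$, so $\dist(P,V)\le2u$ implies $\dist(\Psi_{T,j}(x),V)\le Ca_i$. Such $x$ have volume at most $Ca_i^b$.

For fixed $v_{j+1},\dots,v_k$, the first $j$ weights are a contraction of their normalized values, and $1/(v_1\cdots v_j)\le a_{i+1}^{-K}=a_i^{-b/2}$. Integrating the other weights contributes at most $\ell^K$, and the densities of $\eta$ and $\theta$ are bounded. The integral is therefore at most
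$$Ca_i^{b/2}\ell^K\le Cu^{bq^K/4}\ell^K.$$
Take $\delta=bq^K/10$.
\end{proof}

The last lemma says that when $K$ classes have weight of order at least $u$, the law of $P$ is spread out at all scales below $u$.

\begin{lemma}[Smoothing Lemma]\label{lem:smooth}
For all $\zeta\ge0$, $p\in\Delta$ and $0<\epsilon\le u$,
\begin{multline*}
\Pi\big(E_\zeta,\ \eta\in\Xi'_T,\ u/2<w_{(K)}\le u,\ |P-p|\le\epsilon\big)\\
\le C\Big(\frac\epsilon u\Big)^{D_0}\int\one\{E_{\zeta-u},\ |P-p|\le2u\}\,\sigma^{-D_0}\,d\Lambda_{u,K}.
\end{multline*}
\end{lemma}

\begin{proof}
By Lemma \ref{lem:palm}, the left side is at most
$$\Lambda_{u,K}\big(E_\zeta,\ \min_iw_i>u/2,\ |P-p|\le\epsilon\big).$$
Fix $h$ with $\sum h_i=0$ and $|h|\le u/(4K)$, and change variables from $w$ to $w+h$. This preserves $y$ and $dw$, and keeps all $K$ weights above $u/4$. It changes $w_1\cdots w_K$ by a factor of at most $2^K$, changes $\tau_r(G)$ by at most $u$, and adds to $P$ the vector $A_\theta h$, whose length is at most $u$. The quantity above is thus at most
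$$2^K\int\one\{E_{\zeta-u},\ |P-p|\le2u\}\ \one\{|P-A_\theta h-p|\le\epsilon\}\,d\Lambda_{u,K}.$$
Now average over $h$, uniformly in its ball. In a basis of singular vectors of $A_\theta$, the last indicator confines each of $D_0$ coordinates of $h$ to an interval of length at most $2\epsilon/\sigma$. Its average is therefore at most $C(\epsilon/(\sigma u))^{D_0}$.
\end{proof}

We can now bound the prior mass near a typical true distribution.

\begin{prop}\label{prop:mass}
For almost every $x_0\in\calb$, the following hold for all $0\le a\le D_0$.
\begin{enumerate}
\item If $a<m+\alpha_0+\delta$ and $\zeta>0$, then $\Pi(E_\zeta,\ |P-P_0|\le\epsilon)=O(\epsilon^a)$.
\item If $a<m+\alpha_0$, then
$$\limsup_{\epsilon\to0}\ \epsilon^{-a}\,\Pi\big(w_{(K)}\le u,\ |P-P_0|\le\epsilon\big)$$
is finite for every $u$, and tends to $0$ as $u\to0$.
\end{enumerate}
\end{prop}

\begin{proof}
Countably many values of $a$ and $\zeta$ suffice, so fix them, taking $\zeta=0$ for (2). For $p\in V$, let $I=\one\{E_{\zeta-u},\ |P-p|\le2u\}$ and
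$$F_u(p)=u^{-a}\Big(\int I\sigma^{-D_0}\,d\Lambda_{u,K}+\sum_{k=1}^{K-1}\int I\,d\Lambda_{u,k}+\Pi(w_{(1)}\le u)\Big).$$
We claim that for dyadic $u_1$ and dyadic $\epsilon\le\min(u_1,\epsilon_0)$,
\begin{equation}\label{eq:scales}
\epsilon^{-a}\,\Pi\big(E_\zeta,\ w_{(K)}\le u_1,\ |P-p|\le\epsilon\big)\le C\sum_{u\le u_1}F_u(p).
\end{equation}
The event on the left forces $\eta\in\Xi'_T$. If $w_{(K)}\le\epsilon$, then exactly $k$ weights exceed $\epsilon$, for some $0\le k<K$. By Lemma \ref{lem:palm}, this case contributes at most $F_\epsilon(p)$. Otherwise $u/2<w_{(K)}\le u$ for some $\epsilon<u\le u_1$. By Lemma \ref{lem:smooth} and $a\le D_0$, that case contributes at most $CF_u(p)$. This proves \eqref{eq:scales}.

Both statements follow from \eqref{eq:scales} once we know that $\sum_uF_u(P_0)<\infty$ for almost every $x_0$. Integrate $F_u(P_0)$ over $x_0\in\calb$. By \eqref{eq:volup}, the integral of $I$ is at most
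$$Cu^m\,\one\{E_{\zeta-u},\ \dist(P,V)\le2u\}.$$
Under $\Lambda_{u,K}$, the conditional law of $\theta$ given the other coordinates is $H_T^K$. So Lemmas \ref{lem:width} and \ref{lem:mimic} give $\int\sigma^{-2D_0}d\Lambda_{u,K}\le Cu^\beta\ell^K$. Apply the Cauchy--Schwarz inequality to the first term of $F_u$, Lemma \ref{lem:mimic} to all the $\Lambda_{u,k}$, and Lemma \ref{lem:max} to the last term. The integral is finite for each $u$, and for small $u$
$$\int_\calb F_u(P_0)\,dx_0\le
\begin{cases}Cu^{m-a+\beta+\delta}\,\ell^K&\text{if }\zeta>0,\\ Cu^{m-a+\beta}\,\ell^K&\text{if }\zeta=0.\end{cases}$$
Take $\beta$ close to $\alpha_0$, or $\beta=0$ if $\alpha_0=0$. The exponent of $u$ is then positive, so the sum over dyadic $u$ converges.
\end{proof}

\begin{thm}\label{thm:general}
Suppose the $r$-class model is separated, of dimension $m$, and has span $D_0>m+\alpha_0$. Then for every $T_0$ and almost every $x_0\in S_{T_0,r}$ there is a $\gamma>0$ such that, for each $\zeta>0$, almost surely
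$$\Pi_N\big(T\ne T_0\ \text{ or }\ \tau_r(G)\ge\zeta\big)\le N^{-\gamma}\qquad\text{for all large }N.$$
\end{thm}

\begin{proof}
Choose $\alpha_1$ and $a$ with
$$m+\alpha_0<m+\alpha_1<a<\min(D_0,\ m+\alpha_0+\delta).$$
On the tree $T_0$, use \eqref{eq:G} with $k=r$ to write
\begin{equation}\label{eq:split}
P=(1-y)\Psi_{T_0,r}(x)+yP',\qquad P'=\int\psi_{T_0}(\eta,\theta)\,G'(d\theta).
\end{equation}
By \eqref{eq:stick}, given $\alpha$ the pair $(x,y)$ has density at least $c\,\alpha^ry^{\alpha-1}$ on $\calb\times(0,\frac12)$. If $y\le\epsilon/4$ and $|\Psi_{T_0,r}(x)-P_0|\le\epsilon/2$, then $|P-P_0|\le\epsilon$. Since $\alpha\le\alpha_1$ with positive probability, \eqref{eq:vollow} gives
$$\mu(B(P_0,\epsilon))\ge c\,\epsilon^{m+\alpha_1}.$$
Proposition \ref{prop:mass}(1) and Lemma \ref{lem:like} now show that, for large $N$,
$$\Pi_N(E_\zeta)\le C\,Y_N^a\,e^{CY_N^2}\,N^{-(a-m-\alpha_1)/2}.$$
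The factors involving $Y_N$ are almost surely bounded by a power of $\log N$.
\end{proof}

The theorem also controls the numerical parameters. The lower bound on $\mu(B(P_0,\epsilon))$ implies that the posterior of $P$ concentrates at $P_0$. By compactness, the posterior of $\eta$ and of the $r$ heaviest classes then concentrates near $\Psi_{T_0,r}^{-1}(P_0)$. So whatever is identifiable within the $r$-class model is recovered by the infinite one.

\smallskip

We turn to sharpness. For the rest of this section the model is $GM(\kappa)$, $D_0=D$, and $\alpha$ is fixed. There are no shared parameters, so the $K$ of Lemma \ref{lem:width} can be chosen without reference to the true distribution. Let $\mu_T$ be the part of $\mu$ contributed by the tree $T$, and $\mu_T^u$ the part of $\mu_T$ on which $w_{(K)}>u$.

\begin{lemma}\label{lem:density}
For $GM(\kappa)$ and every tree $T$:
\begin{enumerate}
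\item $\mu_T^u$ has a bounded continuous density $f_T^u$;
\item on each compact subset of the interior of $\Delta$, $\mu_T$ is at least a positive multiple of Lebesgue measure.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The weights are almost surely distinct. By Lemma \ref{lem:palm}, $\mu_T^u$ is therefore an integral over $(y,\theta,G')$, against a finite product measure, of measures of the following kind. Take the density $1/(w_1\cdots w_K)$ on the simplex
$$\Big\{w:\ \sum_iw_i=1-y,\quad w_i>\max\big(u,\ y\,w_{(1)}(G')\big)\text{ for all }i\Big\},$$
and push it forward by the affine map $w\mapsto P$, whose linear part is $A_\theta$. The resulting density is an integral over fibers, and is at most $C_u\sigma^{-D}$.

Since $K\ge D+2$, for almost every $\theta$ any $K-1$ of the points $\psi_T(\theta_i)$ affinely span $\Delta$. Then no $w_i$ is constant on a fiber, so each fiber meets the boundary of the simplex in a null set of that fiber. The fiber integral is thus continuous in $P$. Lemma \ref{lem:width} and dominated convergence give (1).

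(2) For each site pattern $z$ choose a small open set $O_z\subset\Theta_T$ on which $\psi_T$ is close to the vertex $z$ of $\Delta$. Take these sets disjoint, with a complement $O_*$ of positive measure. The masses that $G$ gives to this partition have a Dirichlet distribution, and are independent of the normalized restrictions of $G$ to its parts \cite[Chapter 4]{GV}. Condition on these restrictions and on $G(O_*)$, which is as small as we like with positive probability. Then $P$ is the image of the Dirichlet vector $\big(G(O_z)/(1-G(O_*))\big)_z$ under an affine map uniformly close to the identity. A Dirichlet density is bounded below on compact subsets of the interior of $\Delta$, and (2) follows.
\end{proof}

\begin{thm}\label{thm:threshold}
Suppose the $r$-class $GM(\kappa)$ model is separated, of dimension $m<D$, and $\alpha$ is fixed. For every $T_0$ and almost every $x_0$:
\begin{enumerate}
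\item if $\alpha<D-m$, then $\Pi_N(T=T_0)\to1$ almost surely;
\item if $\alpha=D-m$, then $\Pi_N(T=T_0)\to1$ in probability;
\item if $\alpha>D-m$, then the posterior probability of each tree converges in probability to a positive constant.
\end{enumerate}
\end{thm}

\begin{proof}
Statement (1) is a case of Theorem \ref{thm:general}.

For (2), Proposition \ref{prop:mass}(1) applies with $a=D$. By Lemma \ref{lem:like}(1), $N^{D/2}Z_N(\mu_T)$ is bounded in probability for $T\ne T_0$. For $T_0$, return to \eqref{eq:split}, in which $P'$ is now independent of $(x,y)$ and has law proportional to $\mu_{T_0}$. Choose $s>0$ so that $B(P_0,2s)$ misses the boundary of $\Delta$. Suppose that
$$\epsilon/s\le y\le1/2\qquad\text{and}\qquad|\Psi_{T_0,r}(x)-P_0|\le sy.$$
The condition $|P-P_0|\le\epsilon$ then says that $P'$ lies in a certain ball of radius $\epsilon/y$ inside $B(P_0,2s)$. By Lemma \ref{lem:density}(2), this has probability at least $c(\epsilon/y)^D$. With \eqref{eq:vollow}, we obtain for small $\epsilon$
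$$\mu_{T_0}(B(P_0,\epsilon))\ge c\int_{\epsilon/s}^{1/2}y^{\alpha-1}\,y^m\Big(\frac\epsilon y\Big)^Ddy\ge c\,\epsilon^D\log\frac1\epsilon.$$
By Lemma \ref{lem:like}(2), $N^{D/2}Z_N(\mu_{T_0})\to\infty$ in probability, which proves (2).

For (3), Proposition \ref{prop:mass}(2) applies with $a=D$. The values $f_T^u(P_0)$ increase as $u$ decreases. They are bounded, by the case $u=1$ of that proposition, so they have a finite limit $f_T$. By Lemma \ref{lem:like}(3), $N^{D/2}Z_N(\mu_T^u)\to c_0f_T^u(P_0)$. By Lemma \ref{lem:like}(1),
$$N^{D/2}Z_N(\mu_T-\mu_T^u)\le c_uY_N^D+o(1),$$
with constants $c_u$ that tend to $0$ with $u$. Hence $N^{D/2}Z_N(\mu_T)\to c_0f_T$ in probability. Lemmas \ref{lem:density}(2) and \ref{lem:like}(3) show that $f_T>0$. The posterior probability of $T$ therefore tends to $f_T/\sum_{T'}f_{T'}>0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:introGM}]
By Theorem \ref{thm:RS}, the model is separated with $m=rd-1$, so $D-m=\kappa^n-rd$. The bound on $r$ forces $n\ge5$, and then
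$$rd<(2n-2)(\kappa-1)\kappa^{\lceil n/4\rceil}\le\kappa^n.$$
Thus $m<D$, and Theorem \ref{thm:threshold} applies.
\end{proof}

Even below the threshold, convergence is no faster than polynomial. Lemma \ref{lem:density}(2) and $Z_N(\mu)\le1$ show that every wrong tree eventually keeps posterior probability at least $cN^{-D/2}$. The same lemma shows that finiteness of the true mixture cannot be dropped.

\begin{prop}\label{prop:prior}
For $GM(\kappa)$ with any fixed $\alpha$, draw the true tree and mixture from the prior, and then draw the sites from that mixture. Almost surely, the posterior probability of every tree converges to a positive limit.
\end{prop}

\begin{proof}
By Lemma \ref{lem:density}, each $\mu_T=\sup_u\mu_T^u$ has a density $g_T$ that is finite and positive almost everywhere on $\Delta$. The infinite sequence of sites determines $P$, and given $P$ it is independent of the tree. By martingale convergence, the posterior probability of $T$ tends to its conditional probability given $P$, which is $g_T(P)/\sum_{T'}g_{T'}(P)$.
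\end{proof}

\section{Mixtures with Common Edge Lengths}\label{sec:lengths}

We now verify separation and span for the rates model and for CAT-GTR$+\Gamma$. Theorem \ref{thm:RS} does not apply, since their parameters are not generic in $GM(\kappa)$.

Write the parameters of the $r$-class model as $(t,\omega)$, where $t$ lists the edge lengths and $\omega$ lists everything else. For the rates model we rescale so that the first class has rate $1$ and $t$ is unconstrained. In both models, the map $(t,\omega)\mapsto P$ is analytic on the connected set of all positive parameters satisfying the normalizations. So if its differential is injective at one point of that set, it is injective generically. We write $t_{ab}$ for the distance between leaves $a$ and $b$, and $t_a$ for the length of the pendant edge at $a$. A tree with positive edge lengths is determined by the $t_{ab}$, and on a given tree the edge lengths are linear functions of them \cite{SemSt}.

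The first lemma reduces separation to a local question.

\begin{lemma}\label{lem:local}
In either model, suppose the differential of $(t,\omega)\mapsto P$ is generically injective on all binary trees with $n-1$ or $n$ leaves. Then the $r$-class model on $n$ leaves is separated, and $m$ is its number of parameters.
\end{lemma}

\begin{proof}
The dimension is clear. Suppose open sets of parameters on $T$ and $T^*$ map onto the same $m$-dimensional manifold. After shrinking them, we may assume that the differential is injective at the parameters on $T^*$, and also at the parameters these induce on each subtree with $n-1$ leaves. Equating distributions then makes $(t^*,\omega^*)$ an analytic function of $(t,\omega)$.

Changing $t_a$ does not affect the marginal distribution of the other $n-1$ leaves, and that marginal locally determines $\omega^*$. So $\omega^*$ stays constant as we vary the pendant lengths of $T$, holding its other parameters fixed.

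Let $g(s)$ be the probability, under $\omega$, that two leaves at distance $s$ have the same state, and define $g^*$ from $\omega^*$ in the same way. By reversibility, each is a constant plus a positive combination of decaying exponentials, with value $1$ at $0$. Thus $\phi=(g^*)^{-1}\circ g$ is analytic and strictly increasing on an interval containing $0$ and all the $t_{ab}$. It satisfies $\phi(0)=0$ and $t^*_{ab}=\phi(t_{ab})$.

Label four leaves so that $T^*$ displays the quartet $12|34$. The four-point condition gives
$$\phi(t_{13})+\phi(t_{24})=\phi(t_{14})+\phi(t_{23}).$$
Differentiating in $t_1$ and then in $t_3$ shows that $\phi''$ vanishes on an interval. Hence $\phi$ is linear, the two tree metrics are proportional, and $T=T^*$.
\end{proof}

In the next two proofs, a dot denotes the derivative along a vector in the kernel of the differential. The first compares two eigenvalues of the rate matrix, an idea used by Wu and Susko \cite{WS}.

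\begin{lemma}\label{lem:rates}
For the rates model with $r$ classes, the differential is generically injective on every binary tree with $n'\ge\max(3,r+1)$ leaves.
\end{lemma}

\begin{proof}
Choose $\omega$ with distinct rates $\rho_j$ and with $Q$ having distinct eigenvalues $0,-\lambda_1,-\lambda_2,-\lambda_3$. Put $L(s)=\sum_jv_je^{-\rho_js}$. If $P_{ab}$ is the joint distribution at two leaves, then
\begin{equation}\label{eq:pair}
\diag(\pi)^{-1}P_{ab}=\sum_jv_j\exp(\rho_jt_{ab}Q).
\end{equation}
This matrix has the same eigenprojections as $Q$, and distinct eigenvalues $1$ and $L(\lambda_it_{ab})$. The marginal at one leaf gives $\dot\pi=0$. So these eigenprojections and eigenvalues all have derivative zero. For the eigenvalues, this says
\begin{equation}\label{eq:eigen}
h(\lambda_it_{ab})+\frac{\dot\lambda_i}{\lambda_i}+\frac{\dot t_{ab}}{t_{ab}}=0,\qquad\text{where }\ h(s)=\frac{\dot L(s)}{sL'(s)}.
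\end{equation}
Since $\dot L(0)=0$ and $L'<0$, the function $h$ is analytic on $[0,\infty)$.

By \eqref{eq:eigen}, a function of the form $h(\lambda_1s)-h(\lambda_2s)+\text{const}$ vanishes at all the $t_{ab}$. Such functions lie in a space of analytic functions that has dimension at most $2r-1$ and depends only on $\omega$. Among the $t_{ab}$ there are $2n'-3\ge2r-1$ independent coordinates. So we can choose $t$ such that no nonzero member of the space vanishes at all of them.

Our function is then identically zero. Evaluating at $0$ shows that the constant vanishes, so $h(\lambda_1s)=h(\lambda_2s)$. Iterating toward $s=0$ shows that $h$ is constant. The functions $e^{-\rho_js}$ and $se^{-\rho_js}$ are linearly independent, so $\dot L=hsL'$ gives $\dot v=0$ and $\dot\rho_j=h\rho_j$. As $\rho_1=1$ is fixed, $h=0$. Now \eqref{eq:eigen} shows that $\dot Q$ is a multiple of $Q$, and the scaling of $Q$ forces $\dot Q=0$. Hence $\dot R=0$ and all $\dot t_{ab}=0$, so the kernel vector is zero.
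\end{proof}

For profiles we use a case of the Alexander--Hirschowitz theorem \cite{AH}: if $j\ge3$ and $20r\le\binom{j+19}{19}$, then the tangent spaces at $r$ generic points to the cone of $j$th tensor powers of vectors in $\mathbb C^{20}$ are linearly independent. In particular, the differential of
\begin{equation}\label{eq:waring}
(v,\pi_1,\dots,\pi_r)\longmapsto\sum_iv_i\,\pi_i^{\otimes j}
\end{equation}
is generically injective.

\begin{lemma}\label{lem:cat}
Let $j\ge4$ and $20r\le\binom{j+19}{19}$. For CAT-GTR$+\Gamma$ with $r$ classes, the differential is generically injective on every binary tree with at least $2j$ leaves.
\end{lemma}

\begin{proof}
We make $j$ pendant edges long, so that their leaves see almost independent samples from the profile of the site.

Cherries are disjoint, so there is a set $J$ of $j$ leaves that does not contain both leaves of any cherry. The distances $t_{ab}$ with $\{a,b\}\not\subset J$ determine all the others linearly. To see this, let $a,a'\in J$. At the neighbor of $a$, the subtree hanging off the path from $a$ to $a'$ either is a leaf forming a cherry with $a$, or contains a cherry. So it contains a leaf $b\notin J$. Choose $b'$ for $a'$ in the same way. Then $t_{aa'}=t_{ab'}+t_{a'b}-t_{bb'}$.

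Next we choose the parameters. Take all $R_{xy}=1$, and take positive weights and profiles at which \eqref{eq:waring} has injective differential. Take $\xi$ at which the vector of Gamma rates has nonzero derivative, and put
$$L(s)=\tfrac14\sum_le^{-\rho_ls},\qquad h(s)=\frac{\partial_\xi L(s)}{L'(s)}.$$
Then $h(0)=0$, and $h(s)=O(s)$ as $s\to\infty$. Also $h$ is not linear. Otherwise $\partial_\xi\rho$ would be a multiple of $\rho$, and hence zero because the rates have average $1$. Label four leaves outside $J$ so that they form the quartet $12|34$. Fix positive lengths for all edges other than the pendant edges of $J$, such that
\begin{equation}\label{eq:bracket}
h(t_{13})+h(t_{24})-h(t_{14})-h(t_{23})\ne0.
\end{equation}
This is possible because the mixed derivative of this expression in $t_1$ and $t_3$ is $h''(t_{13})$. Give the pendant edges of $J$ length $s$, and put $z=e^{-\rho_1s}$.

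For a profile $\pi$, regarded as a row vector, the rate matrix is now $Q=\one\pi-I$. Any derivative $Q'$ of $Q$ with respect to $R$ satisfies $Q'\one=0$ and $\pi Q'=0$. It therefore commutes with $Q$, and the corresponding derivative of $e^{\tau Q}$ is $\tau e^{-\tau}Q'$. Put $W_{xy}=\sum_iv_i\pi_i(x)\pi_i(y)$. For $x\ne y$ we have $P_{ab}(x,y)=W_{xy}(1-L(t_{ab}))$ when all $R_{xy}=1$, and the equation $\dot P_{ab}(x,y)=0$ becomes
\begin{equation}\label{eq:catpair}
\dot t_{ab}+t_{ab}\dot R_{xy}+\dot\xi\,h(t_{ab})=\frac{\dot W_{xy}}{W_{xy}}\cdot\frac{1-L(t_{ab})}{L'(t_{ab})}.
\end{equation}

Suppose there is a nonzero kernel vector for every $s$. By \eqref{eq:catpair}, $\dot\omega=0$ would imply $\dot t=0$, so we may normalize to $|\dot\omega|=1$. Let $s\to\infty$. If $\{a,b\}\not\subset J$, then $t_{ab}\le s+C$ and $|L'(t_{ab})|\ge cz$, so \eqref{eq:catpair} gives $\dot t_{ab}=O(1/z)$. Hence $\dot t=O(1/z)$.

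Now consider the marginal on $J$. For each profile $\pi$ and each Gamma rate, write the pendant matrix at $a\in J$ as $\one\pi+M_a$. At our parameters $M_a=O(z)$, and its first partial derivatives are $O(sz)$. Expand the marginal in the $M_a$. Terms with exactly one factor $M_a$ vanish for all parameter values, because $\pi M_a=0$ by stationarity. The marginal is thus $\sum_iv_i\pi_i^{\otimes j}$ plus a remainder whose first partial derivatives are $O(sz^2)$. Along the kernel vector, the remainder has derivative $O(sz)\to0$. By our choice of weights and profiles, $\dot v\to0$ and $\dot\pi_i\to0$.

For $a,b\notin J$, the right side of \eqref{eq:catpair} therefore tends to $0$. The $\dot R_{xy}$ sum to zero, so averaging over $x\ne y$ gives $\dot t_{ab}+\dot\xi h(t_{ab})\to0$, and then $\dot R\to0$. Finally $\dot t_{13}+\dot t_{24}=\dot t_{14}+\dot t_{23}$, so \eqref{eq:bracket} gives $\dot\xi\to0$. This contradicts $|\dot\omega|=1$.
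\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:introCAT}]
(1) By Lemmas \ref{lem:local} and \ref{lem:rates}, the model is separated, with
$$m=(2n-3)+8+(2r-2)=2n+2r+3.$$
For almost every $x_0$, the $3\binom n2$ nontrivial eigenvalues of the matrices \eqref{eq:pair} are distinct and less than $1$. Suppose $P_0\in\calc_{T,\eta}$, with rate distribution $G$. In terms of $\eta$, these eigenvalues are the numbers $\int e^{-\rho\lambda_it_{ab}}\,G(d\rho)$. So the products $\lambda_it_{ab}$ belonging to $\eta$ are distinct and nonzero. The functions $\rho\mapsto e^{-\rho\lambda_it_{ab}}$, together with the constant function, are then linearly independent. Each is a linear functional of $\psi_T(\eta,\rho)$. Thus the model has span $3\binom n2$, and Theorem \ref{thm:general} applies.

(2) By Lemmas \ref{lem:local} and \ref{lem:cat}, with $j=\lfloor(n-1)/2\rfloor$, the model is separated, with
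$$m=(2n-3)+189+1+(20r-1)=2n+20r+186.$$
Suppose $P_0$ is positive and lies in $\calc_{T,\eta}$. Then no two leaves are at distance zero under $\eta$. As the exchangeabilities are positive, a profile gives positive probability to exactly those patterns whose states all lie in its support. For each set of between $1$ and $9$ states, choose a profile with that support and a pattern using exactly those states. The matrix of probabilities of these patterns under these profiles is triangular with respect to inclusion, with positive diagonal. Hence the model has span
$$\sum_{i=1}^9\binom{20}i-1=431908>m+\alpha_0,$$
and Theorem \ref{thm:general} applies.
\end{proof}

\section{Further Directions}

We have determined the threshold in $\alpha$ exactly only for the general Markov model. There Theorem \ref{thm:threshold} applies to any number of classes for which separation can be established. The bounds in Theorem \ref{thm:introCAT} are only sufficient, and the true thresholds are probably much larger. Finding them would require understanding the shared parameters at which the hulls $\calc_{T,\eta}$ lose dimension.

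Our use of compactness excludes untruncated priors on rates and edge lengths, for which the power law in Lemma \ref{lem:sublevel} needs a replacement. Our proof also gives no useful value for the exponent $\gamma$ in Theorem \ref{thm:general}. For a given wrong tree, the true exponent should reflect the cheapest way in which a mixture on that tree can imitate the data. Knowing it would indicate how many sites are needed before a posterior probability near $1$ can be expected.

Finally, real sites need not fall into finitely many classes. Proposition \ref{prop:prior} shows that the limiting posterior can then be spread over all trees, but says nothing about how much of it falls on the true one. Estimating that amount, for mixtures with a few dominant classes and a light tail, remains open.

\end{document}
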